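\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Regret Bound for Online Pricing and Capacity Sizing in a $GI/GI/1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a provider who learns the best price and service rate of a $GI/GI/1$ queue while operating it, using the gradient algorithm GOLiQ of Chen, Liu and Hong. Their main theorem bounds the bias and the second moment of the gradient estimator, and shows that the regret is at most a constant times the squared logarithm of the number of customers served. We give a short, self-contained proof of all parts of this theorem, for the same algorithm, assumptions and hyperparameters. The proof uses a single restart time in each cycle: the first time that the most heavily loaded feasible queue is empty. At that time the real queue has also cleared its backlog and its outdated prices. This one fact controls both the gradient bias and the transient cost. No ergodicity theorem, Poisson equation or result from perturbation analysis is needed.
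\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Methodology}

\subsubsection{Learning a price and a capacity}
We consider a single-server queue whose operator sets a service rate $\mu$ and a fee $p$. Customers arrive at rate $\lambda(p)$, capacity costs $c(\mu)$ per unit time, and each customer in the system costs $h_0>0$ per unit time. Write $x=(\mu,p)$, and let $w(x)$ be the mean steady-state waiting time. The net cost rate is
\begin{equation}\label{eq:f}
f(x)=h_0\lambda(p)\Big(w(x)+\frac1\mu\Big)+c(\mu)-p\lambda(p).
\end{equation}
In general $w$ has no closed form. \citet{CLH}, henceforth CLH, proposed to minimize $f$ by \emph{Gradient-based Online Learning in Queue} (GOLiQ). The algorithm holds a policy $x_k$ for a cycle of $O(\log k)$ customers, estimates $\nabla f(x_k)$ from their data, and takes a projected gradient step. Theorem~3 of CLH shows that the regret after $M_L$ customers is $O((\log M_L)^2)$. Our purpose is to prove that theorem more simply.

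\subsubsection{A restart argument}
Alongside the real system, run the stationary queue with the lowest feasible capacity and the lowest feasible price, on the same random inputs. We call it the \emph{envelope}. A customer who finds the envelope empty also finds the real queue empty. From then until the end of the cycle, the real system is an ordinary $GI/GI/1$ queue with policy $x_k$, started empty and driven by fresh inputs. The envelope does not depend on the algorithm, so the time until this restart is controlled by a Chernoff bound for an i.i.d.\ random walk.

\subsection{Challenges and Contributions}

\subsubsection{Sources of difficulty}
Each cycle inherits a backlog of customers, who arrived under earlier prices and whose delays are correlated with the current policy. The gradient estimator involves busy times as well as delays. Finally, a transient loss of order one per cycle would add up to far too much. The loss must be $O(1/k)$ per customer, even at the very start of cycle $k$.

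CLH meet these difficulties with six lemmas, three corollaries and two intermediate theorems. They use three different couplings, and they import results on waiting-time tails, queue-length moments, busy-period moments and stationary derivatives.

\subsubsection{Main contributions}
The theorem is due to CLH. Our contribution is the proof, which is shorter for four reasons.
\begin{itemize}
\item The estimator sees the delay $W$ and the busy time $X$ only through $Y=W+X$. Unlike $X$, this sum is monotone in the inputs. Hence one envelope bounds everything, and busy times need no convergence theory of their own.
\item The restart time removes the inherited workload and the inherited prices together. No estimate of the queue length is needed.
\item We compare \emph{every} customer of cycle $k+1$ with the steady state of the previous policy $x_k$. This removes the split of the cost into a warm-up part and a near-stationary part. It also removes the need to compare two stationary laws.
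\item The gradient formula follows from one tangency inequality, with no interchange of limits and derivatives.
\end{itemize}
Beyond Loynes' formula \eqref{eq:loynes} for the steady state, we use only elementary probability.

\subsection{Organization of the paper}
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} sets up the model, the algorithm and the envelope. Section~\ref{sec:regret} states the restart lemma and the bounds on the two parts of the regret. Section~\ref{sec:main} derives the gradient and states the main theorem, and Section~\ref{sec:concl} concludes. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}
Three lines of work bear on our argument.

\paragraph{Online learning in queues.}
The closest work is CLH itself, which contains the only earlier proof of the theorem that we know of. We borrow several of its ingredients. The envelope appears there as a source of moment bounds. The Chernoff estimate for emptying times, the reading of $W+X$ as a sum of service times, and the control of perturbations by the current busy period occur in the proofs of their Lemmas~2 and~3. Their Corollary~2 compares warm-up customers with the previous policy as an intermediate step. We prove from scratch whatever we need. Later papers treat other models or algorithms, including unknown demand \citep{CHL23}, balking \citep{Bodas} and gradient-free search \citep{NZ}.

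\paragraph{Stochastic gradient descent with Markovian data.}
\citet{Che} analyze gradient descent on policy-dependent Markov chains through Lyapunov functions and Wasserstein contraction. \citet{Li} establish regularity of the solution of a Poisson equation, and obtain the smaller regret $O(\log T)$ for a different algorithm, which updates after every customer. Both papers apply their theory to the present queue. Our proof needs neither framework. Conditioning on an earlier iterate is a standard device for dependent data; see \citet{Duchi}. We solve the recursion for the mean square error by the weighted telescoping of \citet{LSB}.

\paragraph{Regeneration and perturbation analysis.}
Regeneration and pathwise comparison were already used to prove convergence of gradient methods for this queue by \citet{CR} and \citet{LG}. Synchronizing a family of processes at the zeros of a dominating one is also classical. It underlies renovating events \citep{Borovkov} and dominated coupling from the past \citep{KM}. The gradient formula comes from infinitesimal perturbation analysis \citep{Glasserman}. We derive it by the usual tangency argument for value functions \citep{MS}.

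\section{Problem Setting and Algorithm Outline}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm and $\|\zeta\|_m=(\EE|\zeta|^m)^{1/m}$. The letter $C$ denotes a finite constant that may change from line to line. It never depends on the customer $i$, the cycle $k$ or the horizon $L$.

\subsection{Model and Assumptions}
Policies lie in $\cB=[\underline\mu,\bar\mu]\times[\underline p,\bar p]$. Let $(U_i)_{i\in\mathbb Z}$ and $(V_i)_{i\in\mathbb Z}$ be independent i.i.d.\ sequences of nonnegative variables with mean one. Under a fixed policy $x=(\mu,p)$, customer $i$ arrives $U_i/\lambda(p)$ after customer $i-1$, whose service takes $V_i/\mu$. Service is in order of arrival. When $\lambda(p)<\mu$, the stationary waiting times are \citep{Loynes}
\begin{equation}\label{eq:loynes}
W_i(x)=\max_{n\ge0}\sum_{j=i-n+1}^{i}\Big(\frac{V_j}{\mu}-\frac{U_j}{\lambda(p)}\Big),\qquad w(x)=\EE W_0(x).
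\end{equation}
By the strong law, almost surely the maximum is attained for all such $x$. Let $x^*$ minimize $f$ over $\cB$, and put $f^*=f(x^*)$. The assumptions are those of CLH.

\begin{assumption}[Demand, cost and stability]\label{as:1}
The functions $\lambda>0$ and $c$ are continuously differentiable, $\lambda$ is nonincreasing, $c$ is nondecreasing, and $\bar\lambda\equiv\lambda(\underline p)<\underline\mu$.
\end{assumption}

\begin{assumption}[Light tails]\label{as:2}
For some $\eta>0$, both $\EE e^{\eta U_1}$ and $\EE e^{\eta V_1}$ are finite. There are constants $0<\theta<\eta/(2\bar\mu)$, $0<a<(\underline\mu-\bar\lambda)/(\underline\mu+\bar\lambda)$ and $\gamma>0$ with
\[
\log\EE e^{-\theta U_1}<-(1-a)\theta-\gamma,\qquad \log\EE e^{\theta V_1}<(1+a)\theta-\gamma .
\]
\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{as:3}
There are constants $0<K_0\le1$ and $K_1>K_0$ such that, at every $x\in\cB$,
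\[
(x-x^*)^T\nabla f(x)\ge K_0\|x-x^*\|^2,\qquad \|\nabla f(x)\|\le K_1\|x-x^*\|.
\]
\end{assumption}

Here $\nabla f$ is the ordinary gradient, with \eqref{eq:f} read on a neighborhood of $\cB$. Assumption~\ref{as:3} presupposes that it exists; see Remark~\ref{rem:kink}.

\subsection{Outline of GOLiQ}
The inputs are a policy $x_1\in\cB$, a fraction $\xi\in(0,1)$, step sizes $\eta_k$ and integer cycle lengths $D_k\ge1$. Put $M_0=0$, $M_k=D_1+\dots+D_k$ and $I_k=\{M_{k-1}+1,\dots,M_k\}$. Let $W_i$ be the delay of customer $i$, let $X_i$ be the age of the busy period on her arrival, and let $Y_i=W_i+X_i$. With coordinates in the order $(\mu,p)$, define
\begin{equation}\label{eq:g}
g(x,y)=\Big(c'(\mu)-h_0\frac{\lambda(p)}{\mu}\Big(y+\frac1\mu\Big),\ \ -\lambda(p)-p\lambda'(p)+h_0\lambda'(p)\Big(y+\frac1\mu\Big)\Big).
\end{equation}
Cycle $k$ has three steps.
\begin{enumerate}
\item Use $x_k=(\mu_k,p_k)$ until customer $M_k$ enters service.
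\item Let $\bar Y_k$ be the average of $Y_i$ over $M_{k-1}+\xi D_k<i\le M_k$. Choose a coordinate by an independent fair coin $Z_k$. Form $H_k$ by doubling that coordinate of $g(x_k,\bar Y_k)$ and setting the other to zero.
\item Set $x_{k+1}=\Pi_\cB(x_k-\eta_kH_k)$, where $\Pi_\cB$ is the projection onto $\cB$.
\end{enumerate}
Let $\cF_k$ be the history of the first $k-1$ cycles. The bias, the second moment and the size of the update are
\[
B_k=\Big(\EE\big\|\EE[H_k\mid\cF_k]-\nabla f(x_k)\big\|^2\Big)^{1/2},\qquad \cV_k=\EE\|H_k\|^2,\qquad \delta_k=\|x_{k+1}-x_k\|.
\]

\subsection{System Dynamics under GOLiQ}\label{sec:dyn}
The dynamics are those of CLH, with customers numbered consecutively across cycles. Customer $0$ arrives at time $0$ to an empty system.
\begin{itemize}
\item \textbf{Delays and busy times.} For $i\in I_k$, put $S_i=V_i/\mu_k$ and $\tau_i=U_i/\lambda(\pi_i)$, where $\pi_i$ is the price paid by customer $i$. Starting from $W_0=X_0=0$,
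\begin{equation}\label{eq:rec}
\begin{gathered}
W_i=(W_{i-1}+S_i-\tau_i)^+,\\
X_i=(X_{i-1}+\tau_i)\one_{\{W_i>0\}},\qquad Y_i=(Y_{i-1}+S_i)\one_{\{W_i>0\}}.
\end{gathered}
\end{equation}
The third equation is the sum of the first two. Customer $i$ arrives at $A_i=\tau_1+\dots+\tau_i$. Cycle $k$ ends at $t_k=A_{M_k}+W_{M_k}$ and lasts $T_k=t_k-t_{k-1}$.

\item \textbf{Prices.} A new price takes effect just after the first arrival of its cycle. Put $q_1=0$ and $q_k=\min\{i>M_{k-1}:A_i\ge t_{k-1}\}$ for $k\ge2$. Then
\begin{equation}\label{eq:price}
\pi_i=p_k\quad\text{for } q_k<i\le q_{k+1}.
\end{equation}
This allows a backlog to persist through several cycles.

\item \textbf{Information.} Let $\cG_i$ be generated by $(U_j,V_j)_{j\le i}$ and all the coins. By induction on $i$, both $x_k$ and $\pi_i$ are $\cG_{i-1}$-measurable for $i\in I_k$, and each $q_k$ is a stopping time. The history $\cF_k$, including the arrival times of waiting customers, involves only earlier coins and inputs of index at most $q_k$. Thus $\cF_k\subseteq\cG_{q_k}$.

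\item \textbf{Stationary queues.} Let $N_i(x)$ be the least maximizer in \eqref{eq:loynes}. Let $X_i(x)$ and $Y_i(x)$ be the sums of $U_j/\lambda(p)$ and of $V_j/\mu$ over $i-N_i(x)<j\le i$. Splitting off the term $j=i$ in \eqref{eq:loynes} gives Lindley's recursion for $W_i(x)$, and also $N_i(x)=(N_{i-1}(x)+1)\one_{\{W_i(x)>0\}}$. So $i-N_i(x)$ is the last zero of $W_\cdot(x)$ up to $i$, and $(W_i(x),X_i(x),Y_i(x))$ is the stationary solution of \eqref{eq:rec} under the fixed policy $x$. Put $y(x)=\EE Y_0(x)$.
\end{itemize}

The \emph{envelope} is the stationary queue with policy $(\underline\mu,\underline p)$. We mark its variables with a hat, so that $\hat S_i=V_i/\underline\mu$ and $\hat\tau_i=U_i/\bar\lambda$. The next lemma, proved in Section~\ref{pf:env}, contains all that we need to know about it.

\begin{lemma}[The envelope]\label{lem:env}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
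\begin{enumerate}
\item[(a)] Consider the controlled queue, or a queue with a fixed policy in $\cB$ that is either stationary or started empty. Then $0\le W_i\le\hat W_i$ and $W_i\le Y_i\le\hat Y_i$. In particular, all these queues are in state zero whenever $\hat W_i=0$.
\item[(b)] With $s=\theta\bar\lambda$, the constant $\Lambda\equiv\max\{\EE e^{s\hat W_0},\EE\hat Y_0^4\}\ge1$ is finite, and
\[
\PP(\hat N_i\ge n)\le\Lambda e^{-\gamma n}\quad\text{for all } i\in\mathbb Z \text{ and } n=1,2,\dots
\]
\end{enumerate}
\end{lemma}

\section{Regret Analysis}\label{sec:regret}
As in CLH, the regret over $L$ cycles is
\begin{equation}\label{eq:regret}
R(L)=\sum_{k=1}^L\EE\Big[\sum_{i\in I_k}\big(h_0(W_i+S_i)-\pi_i\big)+\big(c(\mu_k)-f^*\big)T_k\Big].
\end{equation}

\paragraph{Separation of regret.}
In steady state, the excess cost per customer under a policy $x$ is $(f(x)-f^*)/\lambda(p)$. We charge the customers of cycle $k+1$ the excess cost of $x_k$, and call the remainder transient:
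\[
R_2(L)=\sum_{k=1}^{L-1}D_{k+1}\,\EE\Big[\frac{f(x_k)-f^*}{\lambda(p_k)}\Big],\qquad R_1(L)=R(L)-R_2(L).
\]
We keep the names that CLH give to the two parts, although our split lags theirs by one cycle.

\subsection{Regret of Nonstationarity}
The errors due to the initial state of cycle $k$ will be measured by
\[
\varepsilon_k=\sqrt\Lambda\,e^{-\gamma\xi D_k/8}.
\]

\begin{proposition}[Regret of nonstationarity]\label{prop:1}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
|R_1(L)|\le CD_1+C\sum_{k=1}^{L-1}D_{k+1}\big(\|\delta_k\|_2+\varepsilon_k\big).
\]
\end{proposition}

\paragraph{Roadmap of the proof.}
The envelope is very likely to empty early in cycle $k$. From then on, the controlled queue equals the stationary queue with policy $x_k$ until the cycle ends. Throughout cycle $k+1$ their delays differ by at most $C\delta_k\hat Y_i$, because every zero of the envelope erases the accumulated difference. These two observations give the following lemma, proved in Section~\ref{pf:restart}. Part~(a) will bound the bias, and summing part~(b) over customers gives Proposition~\ref{prop:1} (Section~\ref{pf:p1}).

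\begin{lemma}[Restart]\label{lem:restart}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $k\ge1$:
\begin{enumerate}
\item[(a)] $\big\|\EE[Y_i\mid\cF_k]-y(x_k)\big\|_2\le3\varepsilon_k$ for $M_{k-1}+\xi D_k<i\le M_k$;
\item[(b)] $\big|\EE[W_i-w(x_k)]\big|+\EE|\pi_i-p_k|\le C(\|\delta_k\|_2+\varepsilon_k)$ for $i\in I_{k+1}$.
\end{enumerate}
\end{lemma}

\subsection{Regret of Suboptimality}
The second part needs only the standard estimate for stochastic gradient descent. We include its proof in Section~\ref{pf:p2}.

\begin{proposition}[Regret of suboptimality]\label{prop:2}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, and let $\eta_k=c_\eta/k$ with $c_\eta\ge2/K_0$. If $kB_k$ and $\cV_k$ are bounded, then
\[
\EE\|x_k-x^*\|^2\le \frac Ck\qquad\text{and}\qquad R_2(L)\le C\sum_{k=1}^{L-1}\frac{D_{k+1}}{k}.
\]
\end{proposition}

\section{The Regret Bound for the $GI/GI/1$ Queue}\label{sec:main}

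\subsection{The Gradient Formula}
To turn Lemma~\ref{lem:restart}(a) into a bound on $B_k$, we express $\nabla f$ in terms of $y$.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:1}--\ref{as:3}, $\nabla f(x)=g(x,y(x))$ for every $x\in\cB$.
\end{lemma}

\begin{proof}
Fix $x=(\mu,p)$, and let $\tilde x=(\tilde\mu,\tilde p)$ be near $x$. Choosing $n=N_0(x)$ in the maximum that defines $W_0(\tilde x)$ gives
\[
W_0(\tilde x)\ge\frac{\mu}{\tilde\mu}\,Y_0(x)-\frac{\lambda(p)}{\lambda(\tilde p)}\,X_0(x),
\]
with equality at $\tilde x=x$. The right side is integrable by Lemma~\ref{lem:env}. Taking expectations and using \eqref{eq:f},
\[
f(\tilde x)\ge h_0\lambda(\tilde p)\,\frac{\mu y(x)+1}{\tilde\mu}-h_0\lambda(p)\,\EE X_0(x)+c(\tilde\mu)-\tilde p\lambda(\tilde p).
\]
The two sides are equal and differentiable at $\tilde x=x$, so their gradients agree there. The gradient of the right side at that point is $g(x,y(x))$.
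\end{proof}

\begin{remark}[On the existence of the gradient]\label{rem:kink}
Differentiability is a real part of Assumption~\ref{as:3}; it does not follow from the other two. Suppose that $V_1/\mu=U_1/\lambda(p)>0$ with positive probability, as can happen for discrete laws. Then the least and the greatest maximizers in \eqref{eq:loynes} give two tangent minorants with different slopes, so $f$ has a kink at $x$.
\end{remark}

\subsection{The Main Theorem}
\paragraph{The hyperparameters.}
Let $C_0=h_0\max_{\cB}\max\{|\lambda'(p)|,\lambda(p)/\mu\}$ and $C_D=8\log(40\sqrt\Lambda\,C_0/K_0)$. For any $\xi\in(0,1)$, take
\begin{gather}
\eta_k=c_\eta/k,\qquad c_\eta\ge2/K_0,\label{eq:eta}\\
D_k=\lceil a_D+b_D\log k\rceil\ge1,\qquad a_D\ge\frac{C_D}{\min(\gamma,\eta)\xi},\qquad b_D\ge\frac{8}{\min(\gamma,\eta)\xi}.\label{eq:D}
\end{gather}

\begin{theorem}[Regret bound; Theorem 3 of CLH]\label{thm:main}
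Let Assumptions~\ref{as:1}--\ref{as:3} hold, and run GOLiQ with \eqref{eq:eta} and \eqref{eq:D}. There are constants $K_2$, $K_3$ and $K_{\rm alg}$ such that
\begin{enumerate}
\item[(i)] $B_k\le K_0/(8k)$ and $\eta_k\cV_k\le K_3/k$ for all $k\ge1$;
\item[(ii)] $\EE\|x_{k+1}-x_k\|^2\le K_2/k^2$ for all $k\ge1$;
\item[(iii)] $R(L)\le K_{\rm alg}(\log M_L)^2$ whenever $M_L\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:main}. The condition $M_L\ge2$ excludes only the degenerate case $L=D_1=1$, where the logarithm vanishes.

\begin{remark}[On the constant $C_D$]
Our $C_D$ is no larger than that of CLH, so \eqref{eq:D} covers every schedule that they allow. Their constant is at least $8\log\big((64\sqrt M+96M)C_0/K_0\big)$, where $M\ge1$ bounds $\EE\hat W_0^4$, $\EE\hat X_0^4$ and $\EE e^{\eta\hat W_0}$. (They print $C_0$ without the absolute value, but use it as a bound on $h_0|\lambda'|$.) Since $s<\eta$ and $\hat Y_0=\hat W_0+\hat X_0$, we have $\Lambda\le16M$. Hence $40\sqrt\Lambda\le160\sqrt M\le64\sqrt M+96M$.

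The lower bound on $a_D$ serves only to produce the constant $K_0/8$. For any $a_D>0$, the same proof gives the theorem with $B_k\le C/k$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The regret bound for GOLiQ follows from one restart per cycle, at a time that does not depend on the learning rule. The restart makes the late customers of a cycle nearly stationary under the current policy, which bounds the bias. It also makes all customers of the next cycle nearly stationary under that same policy, which bounds the transient cost. Like the original proof, ours relies on uniform stability, without which there is no stationary envelope. It does not address whether the squared logarithm is sharp for GOLiQ.

\begin{thebibliography}{99}\small

\bibitem[Bodas et~al.(2025)]{Bodas}
Bodas, S.~A., H.~Honnappa, M.~Mandjes, and L.~Ravner (2025). A stochastic optimization algorithm for revenue maximization in a service system with balking customers. arXiv:2512.21350.

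\bibitem[Borovkov(1984)]{Borovkov}
Borovkov, A.~A. (1984). \emph{Asymptotic Methods in Queuing Theory}. Wiley.

\bibitem[Che et~al.(2024)]{Che}
Che, E., J.~Dong, and X.~T. Tong (2024). Stochastic gradient descent with adaptive data. arXiv:2410.01195.

\bibitem[Chen, Hong and Liu(2023)]{CHL23}
Chen, X., G.~Hong, and Y.~Liu (2023). Online learning and optimization for queues with unknown demand curve and service distribution. arXiv:2303.03399.

\bibitem[Chen, Liu and Hong(2024)]{CLH}
Chen, X., Y.~Liu, and G.~Hong (2024). An online learning approach to dynamic pricing and capacity sizing in service systems. \emph{Operations Research} 72, 2677--2697. Numbering refers to arXiv:2009.02911.

\bibitem[Chong and Ramadge(1993)]{CR}
Chong, E.~K.~P. and P.~J. Ramadge (1993). Optimization of queues using an infinitesimal perturbation analysis-based stochastic algorithm with general update times. \emph{SIAM Journal on Control and Optimization} 31, 698--732.

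\bibitem[Duchi et~al.(2012)]{Duchi}
Duchi, J.~C., A.~Agarwal, M.~Johansson, and M.~I. Jordan (2012). Ergodic mirror descent. \emph{SIAM Journal on Optimization} 22, 1549--1578.

\bibitem[Glasserman(1992)]{Glasserman}
Glasserman, P. (1992). Stationary waiting time derivatives. \emph{Queueing Systems} 12, 369--389.

\bibitem[Kendall and M{\o}ller(2000)]{KM}
Kendall, W.~S. and J.~M{\o}ller (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \emph{Advances in Applied Probability} 32, 844--865.

\bibitem[Lacoste-Julien et~al.(2012)]{LSB}
Lacoste-Julien, S., M.~Schmidt, and F.~Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

\bibitem[L'Ecuyer and Glynn(1994)]{LG}
L'Ecuyer, P. and P.~W. Glynn (1994). Stochastic optimization by simulation: Convergence proofs for the $GI/G/1$ queue in steady-state. \emph{Management Science} 40, 1562--1578.

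\bibitem[Li et~al.(2023)]{Li}
Li, X., J.~Liang, X.~Chen, and Z.~Zhang (2023). Convergence and inference of stream SGD, with applications to queueing systems and inventory control. arXiv:2309.09545, revised 2025.

\bibitem[Loynes(1962)]{Loynes}
Loynes, R.~M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society} 58, 497--520.

\bibitem[Milgrom and Segal(2002)]{MS}
Milgrom, P. and I.~Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 583--601.

\bibitem[Nozohour Yazdi and Zhao(2026)]{NZ}
Nozohour Yazdi, M. and Y.~Q. Zhao (2026). Direct sample-average learning for queueing control: Gradient-free top-$K$ coarse-to-fine optimization. arXiv:2610.26653.

\end{thebibliography}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{sec:proofs}

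\subsection{Proof of Lemma~\ref{lem:env}}\label{pf:env}
(a) Each of these queues has $S_i\le\hat S_i$ and $\tau_i\ge\hat\tau_i$. For a queue started empty, induction in \eqref{eq:rec} gives first $W_i\le\hat W_i$ and then $Y_i\le\hat Y_i$. Also $W_i\le Y_i$, because $X_i\ge0$. A stationary queue satisfies $W_j(x)\le\hat W_j$ for all $j$ by \eqref{eq:loynes}. It is therefore empty at index $i-\hat N_i$, and the same induction starts there.

(b) Put $\rho=\bar\lambda/\underline\mu<1$. The bound on $a$ says that $\rho(1+a)<1-a$. By Jensen's inequality and Assumption~\ref{as:2},
\[
\log\EE e^{s(\hat S_1-\hat\tau_1)}\le\rho\log\EE e^{\theta V_1}+\log\EE e^{-\theta U_1}\le\rho(1+a)\theta-(1-a)\theta-\gamma\le-\gamma.
\]
So any sum $\Sigma_n$ of $n$ consecutive increments $\hat S_j-\hat\tau_j$ has $\EE e^{s\Sigma_n}\le e^{-\gamma n}$. By \eqref{eq:loynes},
\[
\EE e^{s\hat W_0}\le\sum_{n\ge0}e^{-\gamma n}<\infty,\qquad \PP(\hat N_0=n)\le\PP(\Sigma_n\ge0)\le e^{-\gamma n}.
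\]
On $\{\hat N_0=n\}$, the variable $\hat Y_0$ is a sum of $n$ service times. The Cauchy--Schwarz and Minkowski inequalities give $\EE\hat Y_0^4\le\sum_{n\ge1}n^4\|\hat S_1\|_8^4\,e^{-\gamma n/2}<\infty$. Thus $\Lambda<\infty$.

Finally, if $\hat N_i\ge n$, then $\hat W_{i-n+1},\dots,\hat W_i$ are all positive. In that case $0<\hat W_i=\hat W_{i-n}+\Sigma_n$, where $\Sigma_n$ is the sum of the last $n$ increments. This sum is independent of $\hat W_{i-n}$, so Markov's inequality gives $\PP(\hat N_i\ge n)\le\EE e^{s\hat W_0}\,e^{-\gamma n}$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:restart}}\label{pf:restart}
Fix $k$, and put
\[
\sigma=\min\{j>M_{k-1}:\hat W_j=0\},\qquad d=\lceil\xi D_k/2\rceil\le D_k,\qquad G=\{\sigma\le M_{k-1}+d\}.
\]
Then $\sigma$ is a $(\cG_j)$-stopping time, finite by Lemma~\ref{lem:env}(b), and $G^c=\{\hat N_{M_{k-1}+d}\ge d\}$. By H\"older's inequality and Lemma~\ref{lem:env}(b), for every index $j$ and integer $n\ge\xi D_k/2$,
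\begin{equation}\label{eq:holder}
\big\|\zeta\,\one_{\{\hat N_j\ge n\}}\big\|_2\le\varepsilon_k\qquad\text{whenever }\EE\zeta^4\le\Lambda.
\end{equation}
In particular $\|\zeta\one_{G^c}\|_2\le\varepsilon_k$. By Lemma~\ref{lem:env}, we may take $\zeta$ to be any of $1$, $\hat Y_i$, $W_i$, $Y_i$, $w(x_k)$ and $y(x_k)$.

\medskip\noindent\textbf{Step 1: the backlog is gone at $\sigma$.}
Since $W_\sigma=0$, customer $\sigma$ enters service on arrival. Customers enter service in order, so $A_\sigma\ge t_{k-1}$, and therefore $q_k\le\sigma$. It follows that $\cF_k\subseteq\cG_\sigma$, and by \eqref{eq:price} that $\pi_i=p_k$ for $\sigma<i\le M_k$. The controlled queue and the stationary queue with policy $x_k$ both vanish at $\sigma$, and they obey the same recursion up to $M_k$. Hence
\begin{equation}\label{eq:same}
(W_i,Y_i)=(W_i(x_k),Y_i(x_k))\qquad\text{for }\sigma\le i\le M_k.
\end{equation}

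\medskip\noindent\textbf{Step 2: the queue starts afresh at $\sigma$.}
Let $y_n(x)$ be the mean of $Y_n$ in the queue with fixed policy $x\in\cB$ started empty at index $0$. If $\hat N_n\le n$, the envelope has a zero in $[0,n]$, so this queue agrees with the stationary one at index $n$. In any case both values lie in $[0,\hat Y_n]$. By \eqref{eq:holder},
\[
|y_n(x)-y(x)|\le\EE\big[\hat Y_n\one_{\{\hat N_n\ge n+1\}}\big]\le\varepsilon_k\qquad\text{if } n+1\ge\xi D_k/2.
\]
Now let $i>M_{k-1}+\xi D_k$. On $G$ we have $i-\sigma+1>\xi D_k-d+1>\xi D_k/2$, and in particular $i\ge\sigma$. The policy $x_k$ is $\cG_\sigma$-measurable, while the inputs after $\sigma$ have their original law and are independent of $\cG_\sigma$. So $\EE[Y_i(x_k)\mid\cG_\sigma]=y_{i-\sigma}(x_k)$ on $G$. The same reasoning applies to $W$. Therefore, on $G$,
\begin{equation}\label{eq:fresh}
\big|\EE[Y_i(x_k)\mid\cG_\sigma]-y(x_k)\big|\le\varepsilon_k,\qquad\big|\EE[W_i(x_k)\mid\cG_\sigma]-w(x_k)\big|\le\varepsilon_k.
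\end{equation}

\medskip\noindent\textbf{Step 3: proof of (a).}
Recall that $\cF_k\subseteq\cG_\sigma$ and $G\in\cG_\sigma$. Using \eqref{eq:same} and \eqref{eq:fresh} on $G$, and \eqref{eq:holder} on $G^c$,
\[
\big\|\EE[Y_i-y(x_k)\mid\cF_k]\big\|_2\le\big\|\EE[Y_i-y(x_k)\mid\cG_\sigma]\big\|_2\le\varepsilon_k+\big\|(Y_i-y(x_k))\one_{G^c}\big\|_2\le3\varepsilon_k.
\]

\medskip\noindent\textbf{Step 4: proof of (b).}
Let $i\in I_{k+1}$. On $G$ we have $q_k\le\sigma\le M_k<i<q_{k+2}$, so $\pi_i\in\{p_k,p_{k+1}\}$. As $\PP(G^c)\le\varepsilon_k$, this gives $\EE|\pi_i-p_k|\le\|\delta_k\|_2+C\varepsilon_k$.

Put $\Delta_i=|W_i-W_i(x_k)|$. On $G$, \eqref{eq:same} gives $\Delta_{M_k}=0$. The functions $1/\mu$ and $1/\lambda(p)$ are Lipschitz on $\cB$, and both queues vanish when the envelope does. So on $G$,
\[
\Delta_i\le\big(\Delta_{i-1}+C\delta_k(\hat S_i+\hat\tau_i)\big)\one_{\{\hat W_i>0\}},\qquad i\in I_{k+1}.
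\]
By \eqref{eq:rec}, the nonnegative sequence $C\delta_k(\hat X_i+\hat Y_i)$ satisfies this relation with equality. Induction gives $\Delta_i\le C\delta_k(\hat X_i+\hat Y_i)\le2C\delta_k\hat Y_i$ on $G$. By Cauchy--Schwarz, \eqref{eq:fresh} and \eqref{eq:holder},
\begin{align*}
\big|\EE[W_i-w(x_k)]\big|&\le\EE[\Delta_i\one_G]+\big|\EE[(W_i(x_k)-w(x_k))\one_G]\big|+\EE\big[|W_i-w(x_k)|\one_{G^c}\big]\\
&\le C\|\delta_k\|_2+\varepsilon_k+2\varepsilon_k.\tag*{$\Box$}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:1}}\label{pf:p1}
Put $u_k=c(\mu_k)-f^*$ and $r(\mu,p)=h_0/\mu-p+(c(\mu)-f^*)/\lambda(p)$. The function $r$ is Lipschitz on $\cB$, and \eqref{eq:f} gives
\begin{equation}\label{eq:r}
h_0w(x)+r(x)=\frac{f(x)-f^*}{\lambda(p)}.
\end{equation}
Insert $T_k=\sum_{i\in I_k}\tau_i+W_{M_k}-W_{M_{k-1}}$ into \eqref{eq:regret}. For $i\in I_k$, the inputs $U_i$ and $V_i$ have mean one and are independent of $(\mu_k,\pi_i)$. Hence
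\begin{equation}\label{eq:id}
R(L)=\sum_{k=1}^L\sum_{i\in I_k}\EE\big[h_0W_i+r(\mu_k,\pi_i)\big]+\EE\sum_{k=1}^Lu_k(W_{M_k}-W_{M_{k-1}}).
\end{equation}
Summation by parts turns the last sum into $u_LW_{M_L}-\sum_{k<L}(u_{k+1}-u_k)W_{M_k}$. Since $|u_{k+1}-u_k|\le C\delta_k$ and $\|W_i\|_2\le\Lambda^{1/4}$, its mean is at most $C+C\sum_{k<L}\|\delta_k\|_2$ in absolute value.

In the double sum, the first cycle contributes at most $CD_1$ in absolute value. For $i\in I_{k+1}$, \eqref{eq:r} and Lemma~\ref{lem:restart}(b) give
\begin{align*}
\Big|\EE\Big[h_0W_i+r(\mu_{k+1},\pi_i)-\frac{f(x_k)-f^*}{\lambda(p_k)}\Big]\Big|&\le h_0\big|\EE[W_i-w(x_k)]\big|+C\,\EE\big[\delta_k+|\pi_i-p_k|\big]\\
&\le C(\|\delta_k\|_2+\varepsilon_k).
\end{align*}
Summing over $i\in I_{k+1}$ and $k<L$ completes the proof. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:2}}\label{pf:p2}
Let $b_k=\EE\|x_k-x^*\|^2$. The projection is nonexpansive and fixes $x^*$. Expanding $\|x_k-x^*-\eta_kH_k\|^2$, conditioning on $\cF_k$ and using Assumption~\ref{as:3}, we get
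\[
b_{k+1}\le(1-2K_0\eta_k)b_k+2\eta_k\operatorname{diam}(\cB)B_k+\eta_k^2\cV_k\le\Big(1-\frac2k\Big)b_k+\frac{C}{k^2}.
\]
For $k\ge2$, multiplying by $k(k-1)$ gives $k(k-1)b_{k+1}\le(k-1)(k-2)b_k+C$. This telescopes to $b_{k+1}\le C/k$. As $b_1$ and $b_2$ are bounded, $b_k\le C/k$ for all $k$. The mean value theorem and Assumption~\ref{as:3} give $f(x)-f^*\le K_1\|x-x^*\|^2$. Since $\lambda(p_k)\ge\lambda(\bar p)>0$, the bound on $R_2(L)$ follows. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
By \eqref{eq:D}, $\gamma\xi D_k\ge\min(\gamma,\eta)\xi D_k\ge C_D+8\log k$. Hence
\begin{equation}\label{eq:eps}
\varepsilon_k\le\frac{K_0}{40C_0k}.
\end{equation}

(i) The map $y\mapsto g(x,y)$ is affine, with slope of norm at most $\sqrt2\,C_0$. Averaging over the coin gives $\EE[H_k\mid\cF_k]=g(x_k,\EE[\bar Y_k\mid\cF_k])$. By Lemma~\ref{lem:grad}, Lemma~\ref{lem:restart}(a) and \eqref{eq:eps},
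\[
B_k\le\sqrt2\,C_0\,\big\|\EE[\bar Y_k\mid\cF_k]-y(x_k)\big\|_2\le3\sqrt2\,C_0\varepsilon_k\le\frac{K_0}{8k}.
\]
Next, $\|H_k\|\le C(1+\bar Y_k)$, and $\|\bar Y_k\|_2\le\Lambda^{1/4}$ by Lemma~\ref{lem:env}. So $\cV_k\le C$, and $\eta_k\cV_k\le K_3/k$.

(ii) Since $\delta_k\le\eta_k\|H_k\|$, we have $\EE\delta_k^2\le\eta_k^2\cV_k\le c_\eta K_3/k^2$.

(iii) By (ii) and \eqref{eq:eps}, $\|\delta_k\|_2+\varepsilon_k\le C/k$. By (i), Proposition~\ref{prop:2} applies. Adding its bound to that of Proposition~\ref{prop:1},
\[
R(L)\le CD_1+C\sum_{k=1}^{L-1}\frac{D_{k+1}}{k}\le C(1+\log L)^2.
\]
Finally, $L\le M_L$, and $1+\log M_L\le3\log M_L$ when $M_L\ge2$. \hfill$\Box$

\end{document}
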